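# Entropic Gromov-Wasserstein Distances: A Short Proof of the Parametric Rate for the Quadratic Euclidean Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic Gromov-Wasserstein (EGW) distance compares distributions that live on different spaces. Zhang, Goldfeld, Mroueh, and Sriperumbudur proved that, for the quadratic cost and 4-sub-Weibull distributions on $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, its plug-in estimator has expected error $O(n^{-1/2})$, with a constant polynomial in the tail parameter and the inverse regularization. We give a short proof of their one- and two-sample bounds. The only result it takes from optimal transport is entropic duality. It needs no centering, no pointwise growth estimates for dual potentials, and no metric entropy bounds. The main step bounds the Taylor remainder of a potential between two points by moments of the optimal plan conditioned on those two points. The marginal constraint then controls these moments. The proof also lowers the degree of the polynomial and requires only finite moments of order $16(\lfloor d/2\rfloor+1)$, where $d=\max\{d_x,d_y\}$.

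## 1. Introduction

The Gromov-Wasserstein (GW) distance [Mém11] measures how well two distributions can be matched while preserving pairwise distances. In computations it is usually regularized by an entropic penalty [PCS16]. For distributions $\mu$ on $\mathbb R^{d_x}$ and $\nu$ on $\mathbb R^{d_y}$, and $\varepsilon>0$, the quadratic EGW distance is

$$
\mathsf S_\varepsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi(x,y)\,d\pi(x',y')+\varepsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),
$$

where $\Pi(\mu,\nu)$ is the set of couplings.

In applications, $\mu$ and $\nu$ are replaced by empirical measures $\hat\mu_n$ and $\hat\nu_n$. The sample complexity theorem of [ZGMS24, Theorem 2], presented in the talk [Gol], controls the resulting error. If $\mu$ and $\nu$ are 4-sub-Weibull with parameter $\sigma^2$ and $d=d_x\vee d_y$, it states that

$$
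\mathbb E\big|\mathsf S_\varepsilon(\mu,\nu)-\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)\big|\lesssim_{d_x,d_y}\frac{1+\sigma^4}{\sqrt n}+\varepsilon\left(1+\Big(\frac{\sigma}{\sqrt\varepsilon}\Big)^{9\lceil d/2\rceil+11}\right)\frac1{\sqrt n}.\tag{1}
$$

When only $\mu$ is estimated, the bound holds with $d=d_x$. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1. Contribution

The proof in [ZGMS24] centers the empirical measures and bounds the bias that this creates. It splits off a term depending only on the marginals and writes the rest as an infimum of entropic optimal transport (EOT) problems. Its main technical part bounds the growth of the derivatives of the EOT potentials, uniformly over these problems. An entropy integral for Hölder classes on an unbounded domain completes the argument.

Growth bounds are needed there because a potential computed for one measure is integrated against another. We avoid them through two observations.

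1. It suffices to study potentials for the mixtures $(1-t)\mu+t\hat\mu_n$ with $0<t<1$. A mixture dominates a multiple of each of the two measures, so bounds that hold on average under the mixture are enough.
2. The marginal constraint supplies such bounds. The Taylor remainder of a potential between $x'$ and $x$ is controlled by conditional moments of the optimal plan at $x'$ and $x$ alone. On averaging, these become moments of the marginals.

We obtain (1) and its one-sample version with the exponent $9\lceil d/2\rceil+11$ reduced to $2\lfloor d/2\rfloor+2$. Exponential moments play no role in the argument, so it also gives the rate $n^{-1/2}$ whenever both marginals have finite moments of order $16(\lfloor d/2\rfloor+1)$.

### 1.2. Literature Review

The method of [ZGMS24] builds on the EOT analyses in [GCB+19, MNW19]. To our knowledge, it is the only earlier proof of (1) for unbounded marginals. For compact supports, [GH24] obtains an $\varepsilon$-dependence governed by $d_x\wedge d_y$, and [LC26] proves a parametric rate for general divergence penalties. Both rely on covering numbers of function classes. Unregularized GW is treated under polynomial moments in [KW25], where the rate depends on the dimension.

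For EOT with one fixed bounded cost, [RS25, Str23, GNS26] obtain parametric rates from concavity of the dual objective. In the present problem the relevant cost is unbounded and depends on the sample. Truncation extends compact EOT bounds to tails of exponential type in [HW25, LOW26].

Several of our ingredients come from earlier work.

- The linearized cost in Lemma 1 is the one used in the algorithm of [PCS16]. The negative square discarded in its proof is the term underlying the duality of [ZGMS24].
- It is standard that potentials are subgradients of EOT and that their derivatives are expressed through conditional moments [FSV+19, GCB+19, MNW19].
- Expressing smoothness by a two-point inequality with an integrable weight follows [Haj96].
- Lemma 4 is an elementary linear form of chaining. It combines multiscale partitions [Dud69] with piecewise polynomial approximation [BS67].

What we believe to be new is the use of the two-point estimate (Lemma 3) along mixtures, in place of a regularity theory for potentials.

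### 1.3. Organization

Section 2 recalls EOT duality. Section 3 states the results and outlines the argument. Section 4 contains the proofs, and Section 5 concludes.

### 1.4. Notation

We write $\rho f=\int f\,d\rho$ and $M_q(\rho)=\int\|x\|^q\,d\rho$. The set of Borel probability measures with $M_q<\infty$ is $\mathcal P_q$. A distribution $\rho$ is *4-sub-Weibull with parameter $\sigma^2$* if $\int\exp(\|x\|^4/(2\sigma^2))\,d\rho\le2$. The symbol $\lesssim_a$ hides a constant depending only on $a$. We use $\vee$ and $\wedge$ for maximum and minimum, $h_\pm=(\pm h)\vee0$, and $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. For $\pi\in\Pi(\alpha,\beta)$, set $\mathsf I(\pi)=\mathsf D_{\mathsf{KL}}(\pi\|\alpha\otimes\beta)$.

## 2. Background and Preliminaries

### 2.1. Entropic Optimal Transport

Let $\alpha,\beta$ be probability measures on Euclidean spaces, and let $c\ge0$ be continuous and $\alpha\otimes\beta$-integrable. Define

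$$
\mathsf{OT}_{c,\varepsilon}(\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta)}\pi c+\varepsilon\mathsf I(\pi).
$$

We use the standard duality theorem; see [Nut21, Section 4] and [NW22]. It states that

$$
\mathsf{OT}_{c,\varepsilon}(\alpha,\beta)=\max_{\varphi\in L^1(\alpha),\,\psi\in L^1(\beta)}\ \alpha\varphi+\beta\psi-\varepsilon\int e^{(\varphi\oplus\psi-c)/\varepsilon}\,d\alpha\otimes\beta+\varepsilon.\tag{2}
$$

Moreover, the maximum is attained by real-valued Borel functions $(\varphi,\psi)$, called *potentials*, for which $e^{(\varphi\oplus\psi-c)/\varepsilon}\,\alpha\otimes\beta$ is the optimal coupling. In particular, $\mathsf{OT}_{c,\varepsilon}(\alpha,\beta)=\alpha\varphi+\beta\psi$, and

$$
K_x(dy):=e^{(\varphi(x)+\psi(y)-c(x,y))/\varepsilon}\,\beta(dy)\tag{3}
$$

is a probability measure for $\alpha$-a.e. $x$.

### 2.2. Entropic Gromov-Wasserstein Distance

Let $\Gamma(x,y,x',y')=(\|x-x'\|^2-\|y-y'\|^2)^2$. For a finite signed measure $\tau$ with finite fourth moments, put $\mathsf Q(\tau)=\iint\Gamma\,d\tau\,d\tau$. Then $\mathsf S_\varepsilon(\alpha,\beta)$ is the infimum of $\mathsf Q+\varepsilon\mathsf I$ over $\Pi(\alpha,\beta)$, and it is finite for $\alpha,\beta\in\mathcal P_4$. The derivative of $\mathsf Q$ at a coupling $\gamma$ is the cost

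$$
c_\gamma(x,y):=2\int\Gamma(x,y,x',y')\,d\gamma(x',y'),
$$

which is a nonnegative polynomial of degree 4.

## 3. Sample Complexity of Entropic GW

Let $\hat\mu_n$ be the empirical measure of i.i.d. samples $X_1,\dots,X_n\sim\mu$, and let $\hat\nu_n$ be that of i.i.d. samples $Y_1,\dots,Y_n\sim\nu$. The two samples need not be independent of each other.

**Theorem 1** (Sample complexity under finite moments). *Let $s\ge1$ be an integer and let $\varepsilon,r>0$. Suppose that $\mu$ on $\mathbb R^{d_x}$ and $\nu$ on $\mathbb R^{d_y}$ satisfy $M_{16s}(\mu)\vee M_{16s}(\nu)\le r^{16s}$. If $s>d_x/2$, then for all $n\ge1$,*

$$
\mathbb E\big|\mathsf S_\varepsilon(\mu,\nu)-\mathsf S_\varepsilon(\hat\mu_n,\nu)\big|\lesssim_s\frac{r^4+\varepsilon(r^4/\varepsilon)^s}{\sqrt n}.
$$

*If $s>(d_x\vee d_y)/2$, the same bound holds for $\mathbb E|\mathsf S_\varepsilon(\mu,\nu)-\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)|$.*

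**Corollary 1** (Sub-Weibull marginals). *Let $\varepsilon>0$, let $\mu,\nu$ be 4-sub-Weibull with parameter $\sigma^2>0$, and set $d=d_x\vee d_y$. Then*

$$
\mathbb E\big|\mathsf S_\varepsilon(\mu,\nu)-\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)\big|\lesssim_d\frac{\sigma^2}{\sqrt n}+\frac{\varepsilon}{\sqrt n}\Big(\frac\sigma{\sqrt\varepsilon}\Big)^{2\lfloor d/2\rfloor+2}.
$$

*The same bound holds for $\mathbb E|\mathsf S_\varepsilon(\mu,\nu)-\mathsf S_\varepsilon(\hat\mu_n,\nu)|$ with $d=d_x$. In particular, (1) and its one-sample version hold.*

The proof has three parts.

1. **EOT reduction.** Expanding $\mathsf Q$ around a coupling reduces the error to a difference of EOT values. This difference is an integral over $t$ of $(\hat\mu_n-\mu)\varphi_t$, where $\varphi_t$ is a potential for a mixture.
2. **Dual potentials.** On a fixed partition into $2^{jd_x}$ cells, $\varphi_t$ is within $O(2^{-js})$ of a piecewise polynomial in $L^2(\mu)$.
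3. **Empirical error.** On the $L^2(\mu)$ unit ball of an $m$-dimensional space, $\hat\mu_n-\mu$ has expected supremum at most $\sqrt{m/n}$. The total is therefore of order $n^{-1/2}\sum_j2^{-js}2^{jd_x/2}$, and the series converges for $s>d_x/2$.

**Remark 1** (Dependence on the parameters). The one-sample constant does not depend on $d_y$. We do not claim that the moment order or the power of $\varepsilon$ is optimal. Like (1), our two-sample bound involves $d_x\vee d_y$, so it does not contain the refinement of [GH24] for compact supports.

## 4. Proofs

### 4.1. EOT Reduction

**Lemma 1** (Linearization). *Let $\alpha,\alpha'\in\mathcal P_4(\mathbb R^{d_x})$ and $\beta\in\mathcal P_4(\mathbb R^{d_y})$. For every $\gamma\in\Pi(\alpha,\beta)$ with $\mathsf I(\gamma)<\infty$,*

$$
\mathsf S_\varepsilon(\alpha',\beta)-\mathsf Q(\gamma)-\varepsilon\mathsf I(\gamma)\le\mathsf{OT}_{c_\gamma,\varepsilon}(\alpha',\beta)-\mathsf{OT}_{c_\gamma,\varepsilon}(\alpha,\beta)+\sup_{\pi\in\Pi(\alpha',\beta)}(\alpha'-\alpha)q_\pi,
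$$

*where $q_\pi(x):=\int\big(\|x-x'\|^4+8\langle x,x'\rangle\|y'\|^2\big)\,d(\pi-\gamma)(x',y')$.*

*Proof.* Let $\pi\in\Pi(\alpha',\beta)$ and $\tau=\pi-\gamma$. Write

$$
\Gamma=\|x-x'\|^4+4\langle x,x'\rangle\|y-y'\|^2+\Big[\|y-y'\|^4-2\big(\|x\|^2+\|x'\|^2\big)\|y-y'\|^2\Big].
$$

The second marginal of $\tau$ is zero, so the bracket integrates to zero against $\tau\otimes\tau$. Expanding $\|y-y'\|^2$ in the second term and using symmetry gives

$$
\mathsf Q(\tau)=(\alpha'-\alpha)q_\pi-8\Big\|\int xy^\top d\tau\Big\|_{\mathrm F}^2\le(\alpha'-\alpha)q_\pi .
$$

Since $\mathsf Q(\pi)-\mathsf Q(\gamma)=\tau c_\gamma+\mathsf Q(\tau)$, it follows that

$$
\mathsf S_\varepsilon(\alpha',\beta)-\mathsf Q(\gamma)-\varepsilon\mathsf I(\gamma)\le\big[\pi c_\gamma+\varepsilon\mathsf I(\pi)\big]-\big[\gamma c_\gamma+\varepsilon\mathsf I(\gamma)\big]+(\alpha'-\alpha)q_\pi .
$$

The second bracket is at least $\mathsf{OT}_{c_\gamma,\varepsilon}(\alpha,\beta)$. Bound the last term by its supremum, and then take the infimum of the first bracket over $\pi$. ∎

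**Lemma 2** (Mixtures). *Let $\alpha_0,\alpha_1,\beta$ be probability measures, and let $c\ge0$ be continuous and $(\alpha_0+\alpha_1)\otimes\beta$-integrable. Set $\alpha_t=(1-t)\alpha_0+t\alpha_1$. Then $F(t):=\mathsf{OT}_{c,\varepsilon}(\alpha_t,\beta)$ is convex and continuous on $[0,1]$. If $0<t<1$ and $(\varphi_t,\psi_t)$ are potentials for $(\alpha_t,\beta)$, then $(\alpha_1-\alpha_0)\varphi_t$ is a subgradient of $F$ at $t$.*

*Proof.* The supremum in (2) is unchanged if we restrict it to bounded functions. Indeed, the potentials clipped to $[-N,N]$ satisfy $\varphi^N\oplus\psi^N\le(\varphi\oplus\psi)_+$, so dominated convergence applies as $N\to\infty$. Thus $F$ is a supremum of affine functions of $t$, which makes it convex and lower semicontinuous. As it is finite on $[0,1]$, it is continuous there.

For $0<t<1$ and $u\in[0,1]$, the measure $\alpha_u$ is bounded by a multiple of $\alpha_t$. Hence $\varphi_t\in L^1(\alpha_u)$, and the measure (3) built from $(\varphi_t,\psi_t)$ has mass one for $\alpha_u$-a.e. $x$. By (2),

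$$
F(u)\ge\alpha_u\varphi_t+\beta\psi_t=F(t)+(u-t)(\alpha_1-\alpha_0)\varphi_t.\qquad∎
$$

### 4.2. A Two-Point Taylor Estimate

Any two of the conditional laws (3) are exponential tilts of each other. The next lemma is our only source of smoothness for the potentials.

**Lemma 3** (Endpoint moments control the remainder). *Let $\rho_0$ be a probability measure and $h$ a real measurable function with $\rho_0e^h<\infty$. For $\theta\in[0,1]$, set $\Lambda(\theta)=\log\rho_0e^{\theta h}$ and $d\rho_\theta=e^{\theta h-\Lambda(\theta)}d\rho_0$. Let $k\ge1$ be an integer with $(\rho_0+\rho_1)|h|^k<\infty$, and let $\kappa_\ell$ be the $\ell$-th cumulant of $h$ under $\rho_0$. Then*

$$
\Big|\Lambda(1)-\sum_{\ell=1}^{k-1}\frac{\kappa_\ell}{\ell!}\Big|\lesssim_k(\rho_0+\rho_1)|h|^k .
$$

*Proof.* Since $e^{\theta h}\le1+e^h$, dominated convergence shows that $\Lambda\in C^k[0,1]$. For $1\le\ell\le k$, the derivative $\Lambda^{(\ell)}(\theta)$ is the $\ell$-th cumulant of $h$ under $\rho_\theta$. It is a universal linear combination of products $\prod_i\rho_\theta(h^{m_i})$ with $\sum_im_i=\ell$. Jensen's inequality therefore gives $|\Lambda^{(k)}(\theta)|\lesssim_k\rho_\theta|h|^k$.

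Both $d\rho_1/d\rho_\theta$ and $h_+^k$ are nondecreasing functions of $h$, so their covariance under $\rho_\theta$ is nonnegative. This says that $\rho_\theta h_+^k\le\rho_1h_+^k$. Likewise, $d\rho_0/d\rho_\theta$ and $h_-^k$ are both nonincreasing in $h$, so $\rho_\theta h_-^k\le\rho_0h_-^k$. Hence $\rho_\theta|h|^k\le(\rho_0+\rho_1)|h|^k$ for all $\theta\in[0,1]$. Taylor's theorem at $0$ completes the proof. ∎

### 4.3. Empirical Error

From here on, $s>d_x/2$ is an integer, $\mu\in\mathcal P_{16s}(\mathbb R^{d_x})$, and $\Delta_n:=\hat\mu_n-\mu$. The symbol $\lesssim$ means $\lesssim_s$. This absorbs any dependence on $d_x$, since $d_x<2s$.

For $j\ge0$, split the range of $\arctan$ into $2^j$ intervals of equal length, assigning each division point to the interval on its right. Their preimages partition $\mathbb R$. Taking products partitions $\mathbb R^{d_x}$ into $2^{jd_x}$ *cells of level $j$*, and these partitions are nested. The identity

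$$
a-b=\sin(\arctan a-\arctan b)\sqrt{1+a^2}\sqrt{1+b^2}
$$

shows that any $x,x'$ in a common cell of level $j$ satisfy

$$
\|x-x'\|\lesssim2^{-j}(1+\|x\|)(1+\|x'\|).\tag{4}
$$

Let $V_0$ be the space of constant functions. For $j\ge1$, let $V_j$ consist of the functions that are polynomials of degree at most $4s$ on each cell of level $j$. These functions are square integrable under $\mu$, and we have $V_{j-1}\subset V_j$ and $\dim V_j\lesssim2^{jd_x}$.

**Lemma 4** (From approximation to estimation). *There is a random variable $Z\ge0$, depending only on $X_1,\dots,X_n$, with $\mathbb EZ^2\lesssim1/n$ and the following almost sure property. Whenever Borel functions $f,W\in L^1(\mu+\hat\mu_n)$ with $\mu W^2<\infty$ and $g_j\in V_j$ satisfy*

$$
|f-g_j|\le2^{-js}W\quad(\mu+\hat\mu_n)\text{-a.e., for all }j\ge0,
$$

*we have $|\Delta_nf|\lesssim Z\|W\|_{L^2(\mu)}$.*

*Proof.* The functions in $V_j$ that vanish $\mu$-a.e. form a finite-dimensional subspace. Almost surely, all of them vanish at every sample point. Choose an $L^2(\mu)$-orthonormal basis $(e_i)$ of a complement of this subspace, and set $Z_j=(\sum_i(\Delta_ne_i)^2)^{1/2}$. Then $\mathbb EZ_j^2\le\dim V_j/n$. By Cauchy-Schwarz, almost surely $|\Delta_ng|\le Z_j\|g\|_{L^2(\mu)}$ for all $j$ and all $g\in V_j$.

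Put $Z=\sum_{j\ge1}2^{-js}Z_j$. Since $s>d_x/2$, Minkowski's inequality gives $\mathbb EZ^2\lesssim1/n$. Finally, $\Delta_ng_0=0$ and $\Delta_ng_j\to\Delta_nf$, so

$$
|\Delta_nf|\le\sum_{j\ge1}Z_j\|g_j-g_{j-1}\|_{L^2(\mu)}\le(1+2^s)Z\|W\|_{L^2(\mu)}.\qquad∎
$$

### 4.4. Proof of Theorem 1

Fix a sample for which the property in Lemma 4 holds. We show that, for every $\beta\in\mathcal P_{16s}(\mathbb R^{d_y})$ and every $\varepsilon>0$,

$$
\big|\mathsf S_\varepsilon(\hat\mu_n,\beta)-\mathsf S_\varepsilon(\mu,\beta)\big|\lesssim(1+\varepsilon^{1-s})R^{8s}Z,\tag{5}
$$

where $R\ge1$ is defined by $R^{16s}=1+M_{16s}(\mu)+M_{16s}(\hat\mu_n)+M_{16s}(\beta)$. The proof of (5) is deterministic.

Set $\mu_t=(1-t)\mu+t\hat\mu_n$ and $w(x,y)=1+\|x\|+\|y\|$. By the Minkowski and Jensen inequalities,

$$
\pi w^m\le(3R)^m\qquad\text{for all }t\in[0,1],\ \pi\in\Pi(\mu_t,\beta),\ 1\le m\le16s.\tag{6}
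$$

Let $\gamma$ be any element of $\Pi(\mu,\beta)\cup\Pi(\hat\mu_n,\beta)$, and write $c=c_\gamma$. Differentiating the definition of $c_\gamma$ gives

$$
\|\nabla_xc(x,y)\|\le8\,(\gamma w^3)\,w(x,y)^3\lesssim R^3w(x,y)^3 .
$$

Together with (4), this shows that for $x,x'$ in a common cell of level $j$,

$$
|c(x,y)-c(x',y)|\lesssim2^{-j}R^3\big(1+\|x\|+\|x'\|+\|y\|\big)^5.\tag{7}
$$

**Step 1: Approximating the potential.** Fix $0<t<1$. Let $(\varphi_t,\psi_t)$ be potentials for $\mathsf{OT}_{c,\varepsilon}(\mu_t,\beta)$, with optimal coupling $\pi_t$ and conditional laws $K_x$ given by (3). Define

$$
W(x):=\int w(x,y)^{5s}\,K_x(dy).
$$

Jensen's inequality and (6) give

$$
(1-t)\,\mu W^2\le\mu_tW^2\le\pi_tw^{10s}\lesssim R^{10s}.\tag{8}
$$

Let $E$ be the set of $x$ for which $K_x$ has mass one and $W(x)<\infty$. It has full measure under $\mu_t$, and hence under both $\mu$ and $\hat\mu_n$. On $E$ we have $W(x)\ge(1+\|x\|)^{5s}\ge1$.

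Let $x,x'\in E$ lie in a common cell of level $j$, and let $k\in\{1,s\}$. Apply Lemma 3 with

$$
\rho_0=K_{x'},\qquad h=\frac{c(x',\cdot)-c(x,\cdot)}{\varepsilon}.
$$

By (3), $\Lambda(1)=(\varphi_t(x')-\varphi_t(x))/\varepsilon$ and $\rho_1=K_x$. The moment hypothesis holds because $W(x)$ and $W(x')$ are finite.

For fixed $x'$ and $m\le s$, the moment $K_{x'}(h^m)$ is a polynomial in $x$ of degree at most $4m$. Its coefficients are finite since $W(x')<\infty$. Therefore

$$
p_{x',k}(x):=\varphi_t(x')-\varepsilon\sum_{\ell=1}^{k-1}\frac{\kappa_\ell}{\ell!}
$$

is a polynomial in $x$ of degree at most $4(k-1)$. Lemma 3 and (7) yield

$$
\begin{aligned}
|\varphi_t(x)-p_{x',k}(x)|&\lesssim\varepsilon^{1-k}2^{-jk}R^{3k}\int\big(1+\|x\|+\|x'\|+\|y\|\big)^{5k}\,(K_x+K_{x'})(dy)\\
&\lesssim\varepsilon^{1-k}2^{-jk}R^{3s}\big(W(x)+W(x')\big).
\end{aligned}\tag{9}
$$

In each cell $C$ of level $j$ that meets $E$, choose $x'\in C\cap E$ with $W(x')\le2\inf_{C\cap E}W$. On $C$, define $g_j=p_{x',s}$ if $j\ge1$, and $g_0=p_{x',1}$ if $j=0$. On cells that miss $E$, put $g_j=0$. Then $g_j\in V_j$, and (9) gives

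$$
|\varphi_t-g_j|\lesssim(1+\varepsilon^{1-s})R^{3s}\,2^{-js}W\quad\text{on }E,\text{ for all }j\ge0.
$$

Both $\varphi_t$ and $W$ lie in $L^1(\mu_t)=L^1(\mu+\hat\mu_n)$. Lemma 4 and (8) now imply

$$
|\Delta_n\varphi_t|\lesssim\frac{(1+\varepsilon^{1-s})R^{8s}Z}{\sqrt{1-t}}.\tag{10}
$$

**Step 2: Integrating along the mixtures.** By Lemma 2, the function $t\mapsto\mathsf{OT}_{c,\varepsilon}(\mu_t,\beta)$ is convex and continuous on $[0,1]$. It is therefore absolutely continuous, with derivative $\Delta_n\varphi_t$ at almost every $t$. Since $\int_0^1(1-t)^{-1/2}dt=2$, integrating (10) gives

$$
\big|\mathsf{OT}_{c_\gamma,\varepsilon}(\hat\mu_n,\beta)-\mathsf{OT}_{c_\gamma,\varepsilon}(\mu,\beta)\big|\lesssim(1+\varepsilon^{1-s})R^{8s}Z.\tag{11}
$$

The right-hand side does not depend on $\gamma$.

**Step 3: Returning to EGW.** Apply Lemma 1 with $(\alpha,\alpha')=(\mu,\hat\mu_n)$ and with $(\alpha,\alpha')=(\hat\mu_n,\mu)$. In either case $q_\pi$ is a polynomial of degree at most 4. By (6), $|q_\pi(x)|\lesssim R^4(1+\|x\|)^4$, and hence $\|q_\pi\|_{L^2(\mu)}\lesssim R^8$. Lemma 4, with $f=q_\pi$, $W=|q_\pi|$, $g_0=0$, and $g_j=q_\pi$ for $j\ge1$, gives $|\Delta_nq_\pi|\lesssim R^8Z$. Combining this with (11), we obtain

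$$
\mathsf S_\varepsilon(\alpha',\beta)-\mathsf Q(\gamma)-\varepsilon\mathsf I(\gamma)\lesssim(1+\varepsilon^{1-s})R^{8s}Z
$$

for every $\gamma\in\Pi(\alpha,\beta)$ with $\mathsf I(\gamma)<\infty$. The supremum of the left-hand side over $\gamma$ is $\mathsf S_\varepsilon(\alpha',\beta)-\mathsf S_\varepsilon(\alpha,\beta)$. The two cases together prove (5).

**Step 4: Taking expectations.** Suppose first that $r=1$. For both $\beta=\nu$ and $\beta=\hat\nu_n$ we have $\mathbb ER^{16s}\le4$, so

$$
\mathbb E[R^{8s}Z]\le(\mathbb ER^{16s})^{1/2}(\mathbb EZ^2)^{1/2}\lesssim n^{-1/2}.
$$

Thus (5) with $\beta=\nu$ bounds the expected one-sample error by a constant multiple of $(1+\varepsilon^{1-s})/\sqrt n$. For two samples, write

$$
|\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)-\mathsf S_\varepsilon(\mu,\nu)|\le|\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)-\mathsf S_\varepsilon(\mu,\hat\nu_n)|+|\mathsf S_\varepsilon(\mu,\hat\nu_n)-\mathsf S_\varepsilon(\mu,\nu)|.
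$$

The first term is covered by (5) with $\beta=\hat\nu_n$, which is allowed because (5) holds for all $\beta$ simultaneously. The second is a one-sample error with the two spaces exchanged, and is covered when $s>d_y/2$.

For general $r$, let $\mu',\nu'$ be the images of $\mu,\nu$ under division by $r$. The distortion is homogeneous of degree 4 and $\mathsf I$ is invariant under this map, so $\mathsf S_\varepsilon(\mu,\nu)=r^4\mathsf S_{\varepsilon/r^4}(\mu',\nu')$. The same identity holds for the empirical measures. The case $r=1$ then gives the bound

$$
\frac{r^4\big(1+(\varepsilon/r^4)^{1-s}\big)}{\sqrt n}=\frac{r^4+\varepsilon(r^4/\varepsilon)^s}{\sqrt n}.\qquad∎
$$

### 4.5. Proof of Corollary 1

Take $s=\lfloor d/2\rfloor+1$. Applying $u^{4s}\le(4s)!\,e^u$ to $u=\|x\|^4/(2\sigma^2)$ gives

$$
M_{16s}(\mu)\vee M_{16s}(\nu)\le2\,(4s)!\,(2\sigma^2)^{4s}.
$$

Theorem 1 therefore applies with $r^4=C_s\sigma^2$, where $C_s$ depends only on $s$. This gives both stated bounds. To deduce (1) and its one-sample version, use $\sigma^2\le1+\sigma^4$ together with $a^{2\lfloor d/2\rfloor+2}\le1+a^{9\lceil d/2\rceil+11}$ for $a=\sigma/\sqrt\varepsilon$. ∎

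## 5. Concluding Remarks

We have reproved the sample complexity theorem of [ZGMS24] for quadratic EGW on Euclidean spaces, with a smaller exponent and with a finite moment condition in place of sub-Weibull tails. The potentials are used only almost everywhere under the measure for which they are optimal. The only a priori estimate on their conditional laws is (8), which follows from Jensen's inequality and the marginal constraint.

Two questions are left open here. One is the smallest moment order that guarantees the rate $n^{-1/2}$. The other is whether, under finite moments, the two-sample bound can depend on $\varepsilon$ through $d_x\wedge d_y$ alone.
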